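\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}(#1,#2)}
\newcommand{\exc}[2]{{\rm exc}(#1,#2)}
\newcommand{\Inc}[2]{{\rm Inc}(#1,#2)}

\title[Finite covering properties and set-inclusion points]{On finite covering properties of multivalued mappings and set-inclusion points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A theorem of Uderzo gives solvability and an error bound for the inclusion $\Phi(x)\subseteq\Psi(x)$ when $\Psi$ covers a whole enlargement of each of its values by one nearby value. Its completeness and semicontinuity hypotheses are removed here. Moreover, for Lipschitz mappings $\Psi$ into a length space, it is shown that covering finitely many points at a time is enough, with no convexity assumption. On a reflexive Banach space this costs nothing in the constant, and the statement characterizes reflexivity. On a Hilbert space, if $\Psi$ has Lipschitz constant $L$ and covers any $k\ge2$ points at a rate $\alpha>L/\sqrt k$, the theorem holds with the constant $\sqrt{(k\alpha^2-L^2)/(k-1)}$, which is best possible. A fixed number of points also suffices in every superreflexive space.
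\end{abstract}

\maketitle


\section{Introduction and preliminaries}

Many existence theorems of nonlinear analysis descend from the open mapping principle. In the metric form that this principle took after the work of Lyusternik, Graves and Milyutin (see \cite{DMO,Ioffe}), its central notion is covering at a linear rate: a target near the current value of a mapping can be reached by a proportionally small change of the argument. Arutyunov \cite{Arut} showed that, under natural completeness assumptions, a covering mapping has a coincidence point with every Lipschitz mapping of smaller constant. This result has since been extended to very general distances (see \cite{ArGr,BZM}). In all these statements one target is reached at a time.

An inclusion $\Phi(x)\subseteq\Psi(x)$ between two multifunctions requires infinitely many targets to be reached together. To treat it, Uderzo \cite{U15} called a mapping $\Psi:X\rightrightarrows Y$ between metric spaces {\it set-covering} with constant $\alpha>0$ if
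\begin{equation}\label{setcov}
 \forall x\in X,\ \forall r>0\quad \exists u\in\ball{x}{r}:\quad
 \ball{\Psi(x)}{\alpha r}\subseteq\Psi(u).
\end{equation}
His main result \cite[Theorem 3.3]{U15} assumes that $X$ is complete, that $\Psi$ is Hausdorff upper semicontinuous and satisfies \eqref{setcov}, and that $\Phi$ has bounded values and is Lipschitz with constant $\beta<\alpha$. It asserts that the set $\Inc{\Phi}{\Psi}=\{x\in X:\Phi(x)\subseteq\Psi(x)\}$ of set-inclusion points is nonempty and that
$$
 \dist{x}{\Inc{\Phi}{\Psi}}\le\frac{\exc{\Phi(x)}{\Psi(x)}}{\alpha-\beta},
 \quad\forall x\in X.
$$
An example in the same paper shows that ordinary covering cannot replace \eqref{setcov}. Later results on inclusions into a cone rest on the metric $C$-increase property, on slopes of the excess function, or on concavity (see \cite{U19,U20,U24}). The first two conditions again require, as a hypothesis, a single move that improves all points of a set.

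The present paper shows that this requirement can be deduced from a condition on finitely many points. Let $\Psi$ be Lipschitz with constant $L$ and let $Y$ be a length space, for instance a normed space. If $X$ is a closed subset of a reflexive Banach space, it suffices that each finite subset of $\ball{\Psi(x)}{\alpha r}$ be covered, with $u$ depending on the subset. This fails on every nonreflexive Banach space. In a Hilbert space it suffices to cover $k\ge2$ points at a time, for any $k>L^2/\alpha^2$, and then $\alpha$ is replaced in the conclusion by $\sqrt{(k\alpha^2-L^2)/(k-1)}$. Both the threshold on $k$ and this constant are exact. A similar result holds in a class of metric spaces that includes $L_q$ for $1<q<\infty$. It is also observed that under \eqref{setcov} itself neither completeness nor semicontinuity is needed.

When the sets $\Psi^{-1}(y)$ are convex, the reflexive case follows at once from weak compactness. The results for fixed $k$ are then close to the no-dimensional Helly theorem of Adiprasito, B\'ar\'any, Mustafa and Terpai \cite{ABMT} and to its Banach space versions \cite{Iv24,Iv26,IvKa}. Here these sets need be neither convex nor weakly closed. What replaces convexity is that the covering hypothesis holds at every point and at every scale. Two ideas are borrowed to exploit this: Blackwell's approachability argument \cite{Black}, and the fork inequality of Mendel and Naor \cite{MeNa}.

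The rest of this section fixes the notation and records two standard lemmas. Section \ref{S2} introduces the finite covering properties and proves that they imply \eqref{setcov}. Section \ref{S3} contains the theorem on set-inclusion points, the examples showing its sharpness, and a consequence for exact penalization.

Closed balls are written $\ball{x}{r}$. When $X$ is a subset of a Banach space they are taken in $X$, while $\B$ is the closed unit ball of the ambient space. For sets $A,S$ put $\ball{S}{r}=\{y:\dist{y}{S}\le r\}$ and $\exc{A}{S}=\sup_{y\in A}\dist{y}{S}$, with $\dist{y}{\varnothing}=+\infty$. Write $[t]_+=\max\{t,0\}$. All Banach spaces are real, and all multifunctions have nonempty closed values. A multifunction $\Psi$ is {\it $L$-Lipschitz} if $\exc{\Psi(x)}{\Psi(u)}\le Ld(x,u)$ for all $x,u$. In this case each function $\dist{y}{\Psi(\cdot)}$ is $L$-Lipschitz. The letter $L$ always denotes a positive number. A {\it length space} is a metric space in which the distance of two points is the infimum of the lengths of the paths joining them. The {\it slope} of $f:X\to\R$ at $x$ is
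$$
 |\nabla f|(x)=\limsup_{u\to x}\frac{[f(x)-f(u)]_+}{d(x,u)},
$$
with value $0$ at isolated points. The first lemma is the familiar decrease principle (see \cite{Ioffe}).

\begin{lemma}\label{decrease}
Let $f$ be a Lipschitz function on a complete metric space. If $|\nabla f|\ge c\ge0$ on $\ball{x}{r}$, then $\inf_{\ball{x}{r}}f\le f(x)-cr$.
\end{lemma}

\begin{proof}
Otherwise $f(x)-\inf_{\ball{x}{r}}f<c'r$ for some $c'\in(0,c)$. Ekeland's principle \cite{Ekel} gives $z\in\ball{x}{r}$ which minimizes $f+c'd(\cdot,z)$ on this ball and satisfies $c'd(x,z)\le f(x)-f(z)$. Then $d(x,z)<r$, so $|\nabla f|(z)\le c'$, a contradiction.
\end{proof}

\begin{lemma}\label{iterate}
Let $X$ be complete, let $\Psi:X\rightrightarrows Y$ be $L$-Lipschitz, and let $c>0$ and $\theta\in(0,1)$. Suppose that for all $x\in X$ and $\rho>0$ there is $u\in X$ such that $\rho'=\exc{\ball{\Psi(x)}{\rho}}{\Psi(u)}$ satisfies
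$$
 \rho'\le\theta\rho\quad\hbox{and}\quad c\,d(x,u)+\rho'\le\rho .
$$
Then $\Psi$ is set-covering with constant $c$.
\end{lemma}

\begin{proof}
Start from $(x_0,\rho_0)=(x,cr)$ and apply the hypothesis repeatedly, keeping the pair fixed once $\rho_n=0$. One obtains $\rho_n\to0$, $c\,d(x_n,x_{n+1})\le\rho_n-\rho_{n+1}$ and $\ball{\Psi(x)}{cr}\subseteq\ball{\Psi(x_n)}{\rho_n}$. Hence $x_n$ converges to some $u\in\ball{x}{r}$. Every $y\in\ball{\Psi(x)}{cr}$ satisfies $\dist{y}{\Psi(u)}\le\rho_n+Ld(x_n,u)\to0$, so $y\in\Psi(u)$.
\end{proof}


\section{Finitely covering mappings}\label{S2}

\begin{definition}
Let $k\ge1$ be an integer. A mapping $\Psi:X\rightrightarrows Y$ between metric spaces is {\it $k$-covering} with constant $\alpha>0$ if, for all $x\in X$, $r>0$ and $y_1,\dots,y_k\in\ball{\Psi(x)}{\alpha r}$, there is $u\in\ball{x}{r}$ with $y_1,\dots,y_k\in\Psi(u)$. It is {\it finitely covering} with constant $\alpha$ if this holds for every $k$.
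\end{definition}

Thus $1$-covering is ordinary covering, and $k$-covering is ordinary covering of $x\mapsto\Psi(x)^k$, where $Y^k$ carries the maximum metric. A set-covering mapping is finitely covering with the same constant. The following construction will supply several counterexamples.

\begin{example}\label{star}
Given a nonempty set $J$, glue the half-lines $\{j\}\times[0,\infty)$, $j\in J$, at their origins, and call the common origin $o$. With its path metric, the resulting star $Y$ is a length space. To functions $g_j:X\to[0,\infty)$ associate
$$
 \Psi_g(x)=\{(j,t):\ j\in J,\ 0\le t\le g_j(x)\}.
$$
Then $\dist{(j,t)}{\Psi_g(x)}=[t-g_j(x)]_+$. So $\Psi_g$ is $L$-Lipschitz if every $g_j$ is. It is $k$-covering with constant $\alpha$ exactly when, for all $x$ and $r$, any $k$ of the inequalities $g_j(u)\ge g_j(x)+\alpha r$ have a common solution $u\in\ball{x}{r}$. It is set-covering with constant $\alpha$ exactly when all of them have one.
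\end{example}

For a given $\Psi$ write $f_y(x)=\dist{y}{\Psi(x)}$. For a fixed $a>0$, and for $x,u\in X$, $r\ge0$ and finite $I\subseteq Y$, put
\begin{align*}
 M(x,r,I)&=\{u\in\ball{x}{r}:\ f_y(u)\le[f_y(x)-ar]_+\ \ \forall y\in I\},\\
 e_r(x,u)&=\sup_{y\in Y}\big[f_y(u)-[f_y(x)-ar]_+\big]_+ .
\end{align*}
The set $M(x,r,I)$ consists of the moves that approach the targets in $I$ at rate $a$. The number $e_r(x,u)$ measures how far a move is from doing so for all targets. In particular,
\begin{equation}\label{exce}
 \exc{\ball{\Psi(x)}{ar}}{\Psi(u)}\le e_r(x,u).
\end{equation}

\begin{lemma}\label{moves}
Let $Y$ be a length space, let $\Psi:X\rightrightarrows Y$ be $L$-Lipschitz and $k$-covering with constant $\alpha$, and let $0<a<\alpha$. Then:
\begin{enumerate}
\item[(i)] $M(x,r,I)\ne\varnothing$ whenever $|I|\le k$;
\item[(ii)] if $u\in M(x,r,I)$ and $v\in M(u,h,I)$, then $v\in M(x,r+h,I)$ and $e_{r+h}(x,v)\le e_r(x,u)+e_h(u,v)$;
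\item[(iii)] $e_r(x,u)\le(L+a)r$ for $u\in\ball{x}{r}$;
\item[(iv)] if a set $U\subseteq X$ meets $M(x,r,\{y\})$ for every $y\in Y$, then $e_r(x,u)\le L\,{\rm diam}\,U$ for all $u\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) One may assume $r>0$. To each $y\in I$ associate $y'\in\ball{\Psi(x)}{\alpha r}$ as follows. If $f_y(x)\le\alpha r$, let $y'=y$. Otherwise, join a point of $\Psi(x)$ to $y$ by a path of length less than $f_y(x)+(\alpha-a)r$, and let $y'$ be its point at arc length $\alpha r$. In both cases $d(y,y')\le[f_y(x)-ar]_+$. Any $u\in\ball{x}{r}$ for which $\Psi(u)$ contains all the points $y'$ belongs to $M(x,r,I)$.

(ii) The function $t\mapsto[t-ah]_+$ is nondecreasing and $1$-Lipschitz, and it takes $[f_y(x)-ar]_+$ to $[f_y(x)-a(r+h)]_+$. Both claims follow.

Assertions (iii) and (iv) hold because each $f_y$ is $L$-Lipschitz.
\end{proof}

The first theorem passes from finite sets to arbitrary ones.

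\begin{theorem}\label{reflexive}
Let $X$ be a closed subset of a reflexive Banach space $\X$ and let $Y$ be a length space. If $\Psi:X\rightrightarrows Y$ is Lipschitz and finitely covering with constant $\alpha$, then it is set-covering with every constant in $(0,\alpha)$.
\end{theorem}

Two classical facts on a reflexive space $Z$ will be used (see \cite{Troy}). First, $Z$ has an equivalent norm which is Fr\'echet differentiable away from the origin. Second, every nonempty bounded closed convex set $C\subseteq Z$ is the closed convex hull of its strongly exposed points. If $z_0$ is such a point, there is $\zeta\in Z^*$ for which the diameter of the slice $\{z\in C:\zeta(z)>\zeta(z_0)-t\}$ tends to $0$ as $t\to0^+$.

\begin{proof}
Let $L$ be a Lipschitz constant of $\Psi$, and fix $a\in(0,\alpha)$ and $\delta\in(0,a/2)$. Equip $Z=\X\times\R$ with the sum norm. Put $Q_t=\B\times[0,t]$ and $Q=Q_{L+a}$, so that the norm is at most $R=1+L+a$ on $Q$. For $x\in X$, $r\ge0$ and finite $I\subseteq Y$, let
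$$
 P(x,r,I)=\{(u-x,\tau):\ u\in M(x,r,I),\ e_r(x,u)\le\tau\le(L+a)r\}\subseteq rQ.
$$
By Lemma \ref{moves} these sets are nonempty, and
\begin{equation}\label{concat}
 z=(u-x,\tau)\in P(x,r,I)\quad\Longrightarrow\quad z+P(u,h,I)\subseteq P(x,r+h,I).
\end{equation}
Call a nonempty closed convex set $C\subseteq Q$ {\it approachable} if, for all $x\in X$, $r>0$ and finite $I$,
$$
 \inf\{\|z-rc\|:\ z\in P(x,r,I),\ c\in C\}=0.
$$
The set $Q$ is approachable. The aim is to prove that $Q_\delta$ is.

\smallskip
{\it Step 1. A nonempty closed convex set $C\subseteq Q$ is approachable if and only if, for all $x\in X$, $r>0$, finite $I$ and $\zeta\in Z^*$,}
\begin{equation}\label{half}
 \inf_{P(x,r,I)}\zeta\le r\sup_C\zeta .
\end{equation}
This is an analogue of Blackwell's criterion \cite{Black}. Necessity is clear. Assume \eqref{half}, and fix $x,r,I$ and $\epsilon>0$. Let $|\cdot|\ge\|\cdot\|$ be an equivalent Fr\'echet differentiable norm on $Z$. Then $\nu(z)=(|z|^2+\epsilon^2)^{1/2}$ is Fr\'echet differentiable everywhere. Consider
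$$
 W=\{(s,z,w)\in[0,r]\times Z\times Z:\ z\in P(x,s,I),\ w\in sC\}
$$
with the sum metric. The set $X$ is closed, $C$ is closed and bounded, each $f_y$ is continuous, and $(s,u)\mapsto e_s(x,u)$ is lower semicontinuous. Hence $W$ is complete. The function $\Lambda(s,z,w)=\nu(z-w)-3\epsilon s$ is continuous and bounded below on $W$, and it equals $\epsilon$ at $(0,0,0)\in W$. Ekeland's principle gives $\omega=(s,z,w)\in W$ with $\Lambda(\omega)\le\epsilon$ and
\begin{equation}\label{ekel}
 \Lambda(\omega')\ge\Lambda(\omega)-\frac{\epsilon}{2+2R}\,d(\omega,\omega'),
 \quad\forall\omega'\in W.
\end{equation}

Suppose that $s<r$. Write $z=(u-x,\tau)$ and let $\zeta$ be the derivative of $\nu$ at $z-w$. Choose $h\in(0,r-s]$ so small that
$$
 \nu(z-w+z'')\le\nu(z-w)+\zeta(z'')+\epsilon h\quad\hbox{whenever }\|z''\|\le2Rh.
$$
By \eqref{half} there are $z'\in P(u,h,I)$ and $c\in C$ with $\zeta(z'-hc)\le\epsilon h$. The point $\omega'=(s+h,z+z',w+hc)$ lies in $W$, by \eqref{concat} and the convexity of $C$. It satisfies $d(\omega,\omega')\le(1+2R)h$ and $\Lambda(\omega')\le\Lambda(\omega)-\epsilon h$, contrary to \eqref{ekel}.

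Therefore $s=r$. Thus $z\in P(x,r,I)$, $w\in rC$ and $\|z-w\|\le\nu(z-w)\le\epsilon(1+3r)$. Since $\epsilon$ is arbitrary, $C$ is approachable.

\smallskip
{\it Step 2. Among the approachable sets containing $Q_\delta$ there is a minimal one.} Let $(C_i)$ be a chain of such sets, with intersection $C$. Given $\zeta\in Z^*$, put $t=\inf_i\max_{C_i}\zeta$. The sets $\{c\in C_i:\zeta(c)\ge t\}$ are nonempty, weakly compact and nested, so $\sup_C\zeta=t$. Hence \eqref{half} passes from the sets $C_i$ to $C$, which is approachable by Step 1. Zorn's lemma applies.

\smallskip
{\it Step 3. Such a minimal set $C$ equals $Q_\delta$.} Otherwise, some strongly exposed point of $C$ lies outside the closed convex set $Q_\delta$. So there is a nonempty slice $\Sigma$ of $C$ which is disjoint from $Q_\delta$ and has diameter at most $\delta/(3L)$. The set $C'=C\setminus\Sigma$ is closed and convex, and it contains $Q_\delta$. By minimality it is not approachable. Hence there are $x$, $r>0$, $I$ and $\epsilon\in(0,\delta/(3L))$ such that
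\begin{equation}\label{gap}
 \|z-rc\|\ge\epsilon r,\quad\forall z\in P(x,r,I),\ \forall c\in C'.
\end{equation}
As $C$ is approachable, for each $y\in Y$ one can choose
$$
 z_y=(u_y-x,\tau_y)\in P(x,r,I\cup\{y\})\subseteq P(x,r,I)
$$
and $c_y\in C$ with $\|z_y-rc_y\|<\epsilon r$. By \eqref{gap}, every $c_y$ lies in $\Sigma$. Consequently $U=\{u_y:y\in Y\}$ has diameter at most $\delta r/L$. For $u\in U$, Lemma \ref{moves}(iv) gives $e_r(x,u)\le\delta r$. Then $(u-x,\delta r)$ belongs both to $P(x,r,I)$ and to $rQ_\delta\subseteq rC'$, which contradicts \eqref{gap}.

\smallskip
Since $Q_\delta$ is approachable, for all $x$ and $r>0$ there is $u\in\ball{x}{r}$ with $e_r(x,u)\le2\delta r$. In view of \eqref{exce}, Lemma \ref{iterate} applies with $\rho=ar$ and $\theta=2\delta/a$, and shows that $\Psi$ is set-covering with constant $a-2\delta$. This number can be taken arbitrarily close to $\alpha$.
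\end{proof}

The next proposition shows that the property just proved characterizes reflexivity.

\begin{proposition}\label{nonreflexive}
On every nonreflexive Banach space $\X$ there is a $3$-Lipschitz multifunction into a length space which is finitely covering with constant $1/2$ and is not set-covering with any constant.
\end{proposition}

\begin{proof}
By Riesz's lemma there is $x^{**}\in\X^{**}$ with $\|x^{**}\|=1$ and $\dist{x^{**}}{\X}>1/2$. In Example \ref{star} take
$$
 J=\{j\in\X^*:\ \|j\|\le1,\ x^{**}(j)>1/2\},\qquad
 g_j(x)=1+j(x)+2[\|x\|-1]_+ .
$$
These functions are nonnegative and $3$-Lipschitz.

Let $I\subseteq J$ be finite. By Goldstine's theorem there is $v\in\B$ with $j(v)>1/2$ for all $j\in I$. Starting from $x$, move with velocity $v$ as long as the norm is less than $1$, and from then on move radially outwards with unit speed. Each $g_j$, $j\in I$, grows at rate at least $1/2$ in the first phase and at least $1$ in the second. Stopping at time $r$ shows that $\Psi_g$ is finitely covering with constant $1/2$.

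Now let $u\in\B$. By the Hahn--Banach theorem, the restriction of $x^{**}$ to $\{j\in\X^*:j(u)=0\}$ has norm $\dist{x^{**}}{\R u}>1/2$. So some $j\in J$ vanishes at $u$, and $g_j(u)=g_j(0)$. Thus \eqref{setcov} fails at $x=0$, $r=1$, for every $\alpha>0$.
\end{proof}

In a Hilbert space the number of points to be covered can be bounded in advance. For vectors $\xi_1,\dots,\xi_n$ with sum $\xi$ one has
$$
 \frac1n\sum_{i=1}^n\|\xi-\xi_i\|^2=\frac1n\sum_{i=1}^n\|\xi_i\|^2+\Big(1-\frac2n\Big)\|\xi\|^2 .
$$
For smooth functions this identity can be applied to the gradients. The next lemma shows that the resulting inequality survives for infima of slopes of arbitrary Lipschitz functions. Its proof uses Stegall's principle (see \cite[Chapter 1]{CLSW}): a lower semicontinuous real function which is bounded below on a nonempty closed bounded subset of a Hilbert space attains its minimum there after the addition of a suitable linear functional of arbitrarily small norm.

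\begin{lemma}\label{leave}
Let $X$ be a closed subset of a Hilbert space, let $\Omega$ be a nonempty relatively open subset of $X$, and put $m(g)=\inf_\Omega|\nabla g|$. If $f_1,\dots,f_n:X\to\R$, $n\ge2$, are $L$-Lipschitz and $f$ is their sum, then
$$
 \min_{1\le i\le n}m(f-f_i)^2\le L^2+\Big(1-\frac2n\Big)m(f)^2 .
$$
\end{lemma}

\begin{proof}
Write $m=m(f)$ and $b=\min_i m(f-f_i)$, and fix $\epsilon>0$. The first task is to find $z\in\Omega$ and a vector $\xi$ with $\|\xi\|\le m+\epsilon$ such that
\begin{equation}\label{subgrad}
 f(u)-f(z)\ge-\langle\xi,u-z\rangle-o(\|u-z\|)\quad\hbox{as }u\to z,\ u\in X.
\end{equation}
Choose $x_0$ and $\rho>0$ such that $\ball{x_0}{\rho}\subseteq\Omega$ and $f(u)\ge f(x_0)-(m+\epsilon/3)\|u-x_0\|$ on this ball. Take $\sigma>0$ with $(m+\epsilon)\sigma<\epsilon\rho/6$. By Stegall's principle there is $\xi_0$ with $\|\xi_0\|\le\epsilon/6$ such that, for
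$$
 \phi(u)=(m+2\epsilon/3)\big(\|u-x_0\|^2+\sigma^2\big)^{1/2}+\langle\xi_0,u-x_0\rangle,
$$
the function $f+\phi$ attains its minimum over $\ball{x_0}{\rho}$ at some $z$. This function is less than $f(x_0)+\epsilon\rho/6$ at $x_0$, and at least that large at distance $\rho$ from $x_0$. Hence $\|z-x_0\|<\rho$, and $\xi=\nabla\phi(z)$ has the required properties.

For $h>0$ write $Dg(v)=(g(z+hv)-g(z))/h$ whenever $z+hv\in X$. If $h$ is small, Lemma \ref{decrease}, applied on the balls about $z$ of radii $hb$ and $hm$, gives vectors $v_1,\dots,v_n,w$ with
$$
 \|v_i\|\le b,\quad D(f-f_i)(v_i)\le-b^2+\epsilon,\qquad
 \|w\|\le m,\quad Df(w)\le-m^2+\epsilon .
$$
(If $b$ or $m$ vanishes, take the corresponding vectors to be zero.) By \eqref{subgrad}, for small $h$ one also has $Df(v)\ge-\langle\xi,v\rangle-\epsilon$ for each of these vectors $v$. In particular $\langle\xi,w\rangle\ge m^2-2\epsilon$, whence
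$$
 \|\xi-w\|\le\delta:=(2m\epsilon+\epsilon^2+4\epsilon)^{1/2}.
$$
For every $i$ it follows that
\begin{align*}
 b^2-\epsilon&\le Df_i(v_i)-Df(v_i)\\
 &\le Df_i(w)+L\|v_i-w\|+\langle w,v_i\rangle+b\delta+\epsilon\\
 &\le Df_i(w)+\tfrac12\big(L^2+\|v_i-w\|^2\big)+\langle w,v_i\rangle+b\delta+\epsilon\\
 &\le Df_i(w)+\tfrac12(L^2+b^2+m^2)+b\delta+\epsilon .
\end{align*}
Average over $i$, use $\sum_iDf_i(w)=Df(w)\le-m^2+\epsilon$, and let $\epsilon\to0$. The result is $b^2\le-m^2/n+(L^2+b^2+m^2)/2$, which is the claim.
\end{proof}

\begin{theorem}\label{hilbert}
Let $X$ be a closed subset of a Hilbert space and let $Y$ be a length space. Let $\Psi:X\rightrightarrows Y$ be $L$-Lipschitz and $k$-covering with constant $\alpha$, where $k\ge2$ and $k\alpha^2>L^2$. Then $\Psi$ is set-covering with every positive constant less than
\begin{equation}\label{gammaH}
 \gamma=\sqrt{\frac{k\alpha^2-L^2}{k-1}} .
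\end{equation}
\end{theorem}

\begin{proof}
Let $T\subseteq Y$ be a nonempty finite set such that
$$
 \Omega=\{x\in X:\ f_y(x)>0\ \ \forall y\in T\}
$$
is nonempty, and define $m(\cdot)$ as in Lemma \ref{leave}. Let $m_n$ be the least value of $m(f_{y_1}+\dots+f_{y_n})$ over $y_1,\dots,y_n\in T$, repetitions being allowed. Lemma \ref{moves}(i), used with small $r$ and with $a$ close to $\alpha$, gives $m_k\ge k\alpha$. Lemma \ref{leave} gives $m_{n-1}^2\le L^2+(1-2/n)m_n^2$. For $n\ge3$ this can be rewritten as
$$
 \frac{m_{n-1}^2-(n-1)L^2}{(n-1)(n-2)}\le\frac{m_n^2-nL^2}{n(n-1)} .
$$
Thus the quotient on the right is nondecreasing for $n\ge2$. At $n=k$ it is at least $\gamma^2$. Hence $m_n^2\ge n(n-1)\gamma^2$ for all $n\ge k$.

If $(\lambda_y)_{y\in T}$ are nonnegative rational numbers with sum $1$ and common denominator $n\ge k$, then $m(\sum\lambda_yf_y)\ge m_n/n\ge\gamma\sqrt{1-1/n}$. The denominator can be taken arbitrarily large. Moreover $m(\sum\lambda_yf_y)$ is Lipschitz and positively homogeneous in $\lambda$. Therefore
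\begin{equation}\label{comb}
 \Big|\nabla\sum_{y\in T}\lambda_yf_y\Big|(z)\ge\gamma\sum_{y\in T}\lambda_y,
 \quad\forall z\in\Omega,\ \forall\lambda\in[0,\infty)^T .
\end{equation}

Now let $0<c<\gamma$, $x\in X$, $r>0$, and let $S$ be a nonempty finite subset of $\ball{\Psi(x)}{cr}$. Choose $s>1$ with $|S|^{1/s}c<\gamma$ and put $G=(\sum_{y\in S}f_y^s)^{1/s}$. This function is Lipschitz and $G(x)<\gamma r$. Suppose $G(z)>0$. The $\ell_s$-norm is differentiable away from the origin, so
$$
 G(u)-G(z)=\sum_{y\in T}\lambda_y\big(f_y(u)-f_y(z)\big)+o(\|u-z\|),
$$
where $T=\{y\in S:f_y(z)>0\}$ and $\lambda_y=(f_y(z)/G(z))^{s-1}$. Since $\sum\lambda_y\ge\sum(f_y(z)/G(z))^s=1$, inequality \eqref{comb} yields $|\nabla G|(z)\ge\gamma$.

If $G$ were positive throughout $\ball{x}{r}$, Lemma \ref{decrease} would give $\inf G\le G(x)-\gamma r<0$, which is impossible. So $G(u)=0$, that is $S\subseteq\Psi(u)$, for some $u\in\ball{x}{r}$. Thus $\Psi$ is finitely covering with every constant $c\in(0,\gamma)$, and Theorem \ref{reflexive} completes the proof.
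\end{proof}

Beyond Hilbert spaces, a bound on the number of points follows from a metric form of uniform convexity. It is a variant of the inequality in \cite[Lemma 2.3]{MeNa}; see also \cite{BaGa}.

\begin{definition}
Let $q\ge2$ and $K>0$. For points of a metric space $X$ put
$$
 \Delta(w,z,u)=\frac{d(w,z)^q+d(z,u)^q}{2}-\Big(\frac{d(w,u)}{2}\Big)^q\ge0 .
$$
The space $X$ satisfies the {\it $(q,K)$-fork inequality} if
$$
 d(u,v)^q\le K^q\max\{\Delta(w,z,u),\Delta(w,z,v)\},\quad\forall w,z,u,v\in X.
$$
\end{definition}

\begin{example}\label{qconvex}
Suppose that a norm satisfies, for some $\kappa>0$ and all $x,x'$,
\begin{equation}\label{uc}
 \Big\|\frac{x+x'}2\Big\|^q+\kappa^{-q}\Big\|\frac{x-x'}2\Big\|^q\le\frac{\|x\|^q+\|x'\|^q}{2}.
\end{equation}
Taking $x=u-z$ and $x'=z-w$ gives $\|u-(2z-w)\|\le2\kappa\Delta(w,z,u)^{1/q}$. So every subset of the space satisfies the $(q,4\kappa)$-fork inequality. Inequality \eqref{uc} holds in $L_q$, $2\le q<\infty$, with $\kappa=1$. It holds in $L_s$, $1<s\le2$, with $q=2$ and $\kappa=(s-1)^{-1/2}$ (see \cite{BCL}).
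\end{example}

\begin{theorem}\label{fork}
Let $X$ be a complete metric space satisfying the $(q,K)$-fork inequality and let $Y$ be a length space. Let $\Psi:X\rightrightarrows Y$ be $L$-Lipschitz and $k$-covering with constant $\alpha>\eta:=KLk^{-1/q}$. Then $\Psi$ is set-covering with every positive constant less than
\begin{equation}\label{gammaF}
 \gamma=(\alpha^p-\eta^p)^{1/p},\qquad p=q/(q-1).
\end{equation}
\end{theorem}

\begin{proof}
Fix $a\in(\eta,\alpha)$. The following claim is proved by induction on $j=0,\dots,k$: for all $\lambda>1$, $x\in X$, $r>0$ and $I\subseteq Y$ with $|I|\le k-j$, there is $u\in M(x,r,I)$ such that
\begin{equation}\label{claim}
 d(x,u)^q+j\Big(\frac{e_r(x,u)}{KL}\Big)^q\le\lambda r^q .
\end{equation}
For $j=0$ this is Lemma \ref{moves}(i).

Assume the claim for some $j<k$, and fix $\lambda,x,r$ and $I$ with $|I|\le k-j-1$. Take $\mu\in(1,\lambda)$ and an odd integer $N\ge3$, and set $h=r/N$. For $z\in X$ let
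$$
 U(z)=\Big\{u\in M(z,h,I):\ d(z,u)^q+j\Big(\frac{e_h(z,u)}{KL}\Big)^q\le\mu h^q\Big\}.
$$
By the inductive hypothesis applied to $I\cup\{y\}$, this set meets $M(z,h,\{y\})$ for every $y\in Y$. Put $x_0=x$ and pick $x_1\in U(x_0)$. For $t=1,\dots,N-1$ choose $x_{t+1}\in U(x_t)$ so that
$$
 \Delta_t:=\Delta(x_{t-1},x_t,x_{t+1})\ge\sup_{u\in U(x_t)}\Delta(x_{t-1},x_t,u)-h^q/N .
$$
The supremum is at most $h^q$, so this is possible. By Lemma \ref{moves}(ii), $x_N\in M(x,r,I)$.

Write $s_t=d(x_{t-1},x_t)$ and $\epsilon_t=e_h(x_{t-1},x_t)/(KL)$. The fork inequality bounds the diameter of $U(x_t)$, and Lemma \ref{moves}(iv) then gives $\epsilon_{t+1}^q\le\Delta_t+h^q/N$. By Lemma \ref{moves}(iii), $\epsilon_1\le Ah$ with $A=(L+a)/(KL)$. Lemma \ref{moves}(ii) and the convexity of $t\mapsto t^q$ now yield
\begin{equation}\label{f1}
 N^{1-q}\Big(\frac{e_r(x,x_N)}{KL}\Big)^q\le\sum_{t=1}^N\epsilon_t^q
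 \le(A^q+1)h^q+\sum_{t=1}^{N-1}\Delta_t .
\end{equation}
Next, average the triangle inequalities along the chains $x_0,x_2,\dots,x_{N-1},x_N$ and $x_0,x_1,x_3,\dots,x_N$ to obtain
$$
 d(x,x_N)\le\frac{s_1+s_N}2+\sum_{t=1}^{N-1}\frac{d(x_{t-1},x_{t+1})}2 .
$$
The right-hand side has $N$ terms. By convexity and the definition of $\Delta_t$,
\begin{equation}\label{f2}
 N^{1-q}d(x,x_N)^q\le\sum_{t=1}^Ns_t^q-\sum_{t=1}^{N-1}\Delta_t .
\end{equation}
Add \eqref{f2}, the outer inequality in \eqref{f1}, and $j$ times the first inequality in \eqref{f1}. The terms $\Delta_t$ cancel. Since $s_t^q+j\epsilon_t^q\le\mu h^q$, one finds
$$
 d(x,x_N)^q+(j+1)\Big(\frac{e_r(x,x_N)}{KL}\Big)^q\le\Big(\mu+\frac{A^q+1}N\Big)r^q .
$$
For large $N$ this proves the claim for $j+1$.

Finally, take $b\in(\eta,a)$. Given $x$ and $\rho>0$, use \eqref{claim} with $j=k$, $I=\varnothing$, $r=\rho/a$ and $\lambda=(a/b)^q$. By \eqref{exce}, the number $\rho'$ of Lemma \ref{iterate} satisfies $d(x,u)^q+(\rho'/\eta)^q\le(\rho/b)^q$. Hence $\rho'\le(\eta/b)\rho$. With $c=(b^p-\eta^p)^{1/p}$, H\"older's inequality gives $c\,d(x,u)+\rho'\le\rho$. So $\Psi$ is set-covering with constant $c$, and $c$ tends to $\gamma$ as $a$ and $b$ tend to $\alpha$.
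\end{proof}

\begin{corollary}\label{super}
For every superreflexive Banach space $\X$ and every $\epsilon\in(0,1)$ there is an integer $k$ with the following property. If an $L$-Lipschitz multifunction from a closed subset of $\X$ into a length space is $k$-covering with constant $\alpha\ge\epsilon L$, then it is set-covering with constant $(1-\epsilon)\alpha$.
\end{corollary}

\begin{proof}
By Pisier's theorem \cite{Pis}, some equivalent norm $|\cdot|$ satisfies \eqref{uc} for some $q\ge2$ and $\kappa$. For $t>0$ the norm $\|x\|'=(\|x\|^q+t|x|^q)^{1/q}$ satisfies \eqref{uc} with another $\kappa$, and hence a $(q,K)$-fork inequality. Choose $t$ so that $(1-\epsilon/2)\|\cdot\|'\le\|\cdot\|\le\|\cdot\|'$, and then $k$ so that $Kk^{-1/q}<\epsilon^2/2$. For the new norm the mapping is $L$-Lipschitz and $k$-covering with constant $\alpha'=(1-\epsilon/2)\alpha$. Also $\eta<\epsilon\alpha/2$, so $((\alpha')^p-\eta^p)^{1/p}\ge\alpha'-\eta>(1-\epsilon)\alpha$. It remains to apply Theorem \ref{fork} and to note that the new balls are contained in the old ones.
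\end{proof}


\section{Set-inclusion points and applications}\label{S3}

\subsection{Existence and error bounds}

The preceding results lead to the following strengthening of \cite[Theorem 3.3]{U15}, which is contained in case (a).

\begin{theorem}\label{main}
Let $\Psi,\Phi:X\rightrightarrows Y$ be multifunctions between metric spaces. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\Psi$ is set-covering with constant $\alpha$, and $\gamma=\alpha$;
\item[(b)] $X$ is a closed subset of a reflexive Banach space, $\Psi$ is finitely covering with constant $\alpha$, and $\gamma=\alpha$;
\item[(c)] $X$ is a closed subset of a Hilbert space, $\Psi$ is $k$-covering with constant $\alpha>L/\sqrt k$ for some $k\ge2$, and $\gamma$ is given by \eqref{gammaH};
\item[(d)] $X$ is complete and satisfies the $(q,K)$-fork inequality, $\Psi$ is $k$-covering with constant $\alpha>KLk^{-1/q}$, and $\gamma$ is given by \eqref{gammaF}.
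\end{enumerate}
In cases {\rm (b)--(d)} suppose also that $Y$ is a length space and that $\Psi$ is $L$-Lipschitz. If $\Phi$ is Lipschitz with constant $\beta\in[0,\gamma)$, then
\begin{equation}\label{bound}
 \dist{x}{\Inc{\Phi}{\Psi}}\le\frac{\exc{\Phi(x)}{\Psi(x)}}{\gamma-\beta},
 \quad\forall x\in X.
\end{equation}
In particular, $\Inc{\Phi}{\Psi}\ne\varnothing$ as soon as the excess is finite at one point, for instance when one value of $\Phi$ is bounded.
\end{theorem}

\begin{proof}
Let $c\in(\beta,\gamma)$. By hypothesis in case (a), and by Theorems \ref{reflexive}, \ref{hilbert} and \ref{fork} in the other cases, $\Psi$ is set-covering with constant $c$. Fix $x$ and put $\rho=\exc{\Phi(x)}{\Psi(x)}$. Only the case $0<\rho<\infty$ needs an argument. Let $r=\rho/(c-\beta)$, and take $u\in\ball{x}{r}$ with $\ball{\Psi(x)}{cr}\subseteq\Psi(u)$. Then
$$
 \exc{\Phi(u)}{\Psi(x)}\le\exc{\Phi(u)}{\Phi(x)}+\rho\le\beta r+\rho=cr .
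$$
Hence $\Phi(u)\subseteq\Psi(u)$, and $\dist{x}{\Inc{\Phi}{\Psi}}\le\rho/(c-\beta)$. Letting $c\to\gamma$ gives \eqref{bound}.
\end{proof}

\begin{remark}
The covering hypothesis in (b) is also necessary, up to the endpoint value of the constant. Indeed, \eqref{bound} with $\beta=0$, for constant mappings $\Phi$ whose value is a finite set, implies that $\Psi$ is finitely covering with every constant in $(0,\gamma)$.

Reflexivity cannot be weakened. For the mapping $\Psi_g$ of Proposition \ref{nonreflexive} and $\Phi\equiv\ball{o}{1+\epsilon}$, the excess at the origin equals $\epsilon$, while $\B$ contains no set-inclusion point. So no $\gamma>0$ makes \eqref{bound} valid for all constant bounded $\Phi$.
\end{remark}

The next example shows that case (c) is exact for all values of the parameters.

\begin{example}\label{sharp}
Let $k\ge2$ and $L/\sqrt k\le\alpha\le L$. (By Lemma \ref{moves}(i), $\alpha>L$ is possible only for $\Psi\equiv Y$.) Define $\gamma\in[0,L]$ by \eqref{gammaH} and put $b=(L^2-\gamma^2)^{1/2}$, so that $\gamma^2+b^2/k=\alpha^2$. On $X=\ell_2$, with coordinates $x_0,x_1,\dots$, consider the $L$-Lipschitz functions
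$$
 g_j(x)=\gamma|x_0|+b|x_j|,\qquad j\ge1 .
$$
Given $k$ distinct indices, increase $|x_0|$ by $r\gamma/\alpha$ and each of the corresponding $|x_j|$ by $rb/(k\alpha)$, without changing signs. This move has length $r$ and raises each of the $k$ functions by $\alpha r$. So $\Psi_g$ is $L$-Lipschitz and $k$-covering with constant $\alpha$.

The mapping $\Phi(x)=\ball{o}{1+\beta|x_0|}$ has bounded values and is Lipschitz with constant $\beta$. Since $\inf_jg_j(x)=\gamma|x_0|$,
$$
 \Inc{\Phi}{\Psi_g}=\{x\in\ell_2:\ (\gamma-\beta)|x_0|\ge1\}.
$$
For $\beta<\gamma$, equality holds in \eqref{bound} at the origin. For $\beta\ge\gamma$ there are no set-inclusion points. In particular, when $k\alpha^2=L^2$ solvability fails even for a constant $\Phi$.

Similarly, on $\ell_q$ with $2\le q<\infty$, the functions $g_j(x)=L|x_j|$ give an $L$-Lipschitz mapping which is $k$-covering with constant $Lk^{-1/q}$, and none of its values contains $\ball{o}{1}$. The threshold $4Lk^{-1/q}$ provided by case (d) and Example \ref{qconvex} is therefore optimal up to the factor $4$.
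\end{example}

Cases (b)--(d) ask more of the continuity of $\Psi$ and of the space $Y$ than \cite{U15} does. Neither requirement can be dropped, even for finitely covering mappings in a Hilbert space.

\begin{example}
(i) On $\ell_2$, with coordinates $x_1,x_2,\dots$, put $g_j(x)=\|x\|+1$ if $x_1=\dots=x_j=0$, and $g_j(x)=\|x\|$ otherwise. The first nonzero coordinate of a point, if there is one, stays nonzero nearby. Hence every $x$ has a neighbourhood on which $g_j(u)\le g_j(x)+\|u-x\|$ for all $j$, and $\Psi_g$ is Hausdorff upper semicontinuous. It is finitely covering with constant $1$: from $x\ne0$ move radially outwards, and from $0$ move along a coordinate axis of large index. However, $\inf_jg_j(u)\le1$ for all $u\in\B$. So for $\Phi\equiv\ball{o}{1+\epsilon}$ the excess at the origin is $\epsilon$, while $\B$ contains no set-inclusion point.

(ii) Let $X=Y$ be an infinite orthonormal subset of $\ell_2$, and let $\Psi(x)=Y\setminus\{x\}$. This mapping is $1$-Lipschitz and finitely covering with constant $1$: take $u=x$ if $r<\sqrt2$, and any $u$ different from the given points otherwise. Yet there is no set-inclusion point for $\Phi\equiv Y$.
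\end{example}

Two questions are not settled here: the exact constant for fixed $k$ outside Hilbert spaces, and whether the conclusion of Corollary \ref{super} forces superreflexivity.

\subsection{A consequence for exact penalization}

As in \cite{U15}, the error bound allows a set-inclusion constraint to be moved into the objective function.

\begin{corollary}
Under the hypotheses of Theorem \ref{main}, let $\bar x$ be a local minimizer of $\varphi:X\to\R$ on $\mathcal R=\Inc{\Phi}{\Psi}$, and let $\varphi$ be Lipschitz near $\bar x$ with constant $l_\varphi>0$. Then, for every $l\ge l_\varphi/(\gamma-\beta)$, the point $\bar x$ is a local minimizer on $X$ of
$$
 x\mapsto\varphi(x)+l\,\exc{\Phi(x)}{\Psi(x)} .
$$
\end{corollary}

\begin{proof}
Choose $r>0$ so that both the minimality and the Lipschitz property hold on $\ball{\bar x}{3r}$. Let $x\in\ball{\bar x}{r}$ and $\epsilon\in(0,r)$, and take $u\in\mathcal R$ with $d(x,u)\le\dist{x}{\mathcal R}+\epsilon$. Then $u\in\ball{\bar x}{3r}$, so
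$$
 \varphi(\bar x)\le\varphi(u)\le\varphi(x)+l_\varphi\big(\dist{x}{\mathcal R}+\epsilon\big).
$$
Let $\epsilon\to0$ and apply \eqref{bound}.
\end{proof}


\end{document}
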